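\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,parskip}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ba}{{\boldsymbol\alpha}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Cost of Rare Types in a Countable-armed Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stochastic bandit whose arms are drawn from an infinite reservoir of $K$ types, where only $K$ is known. Logarithmic regret is achievable here, and the reservoir distribution can be confined to an additive term. The available bound on that term is exponential in both $K$ and $1/\delta$, where $\delta$ is the smallest distance between two mean rewards. We determine its true size. We give an anytime policy whose $\log n$ coefficient has the optimal order and whose additive term is at most $C\Delta_\ba\,\rho(\delta)/(\amin\delta^2)$. Here $\amin$ is the frequency of the rarest type, $\Delta_\ba$ is the average sub-optimality gap, $C$ is an absolute constant, and $\rho$ is any non-increasing function with $\sum_k 1/\rho(2^{-k})\leqslant 1$. For every $K$, convergence of this series is also necessary. When $K\geqslant3$, it remains necessary even if the bound is required only on reservoirs in which half of the arms are optimal. Finally, we characterize, instance by instance and up to a factor $\mathcal{O}(\log K)$, all the additive costs that are achievable as one type becomes rare.
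\end{abstract}

\section{Introduction}

\textbf{Background and motivation.} A platform that draws workers or products from a very large population cannot try them all. If the population consists of a few latent types, it does not have to: once it holds one representative of each type, it holds a best one. Learning then has two costs. The representatives must be \emph{found}, and they must be \emph{certified} as distinct. Certification is a testing problem of the kind familiar from multi-armed bandits \citep{lai}. This paper is mainly about the cost of finding, which dominates at moderate horizons whenever some type is rare.

\textbf{The countable-armed bandit problem.} In the model of \citet{kz20,kz23}, a new arm has type $i\in\{1,\dots,K\}$ with probability $\alpha_i$, and the types have mean rewards $\mu_1>\dots>\mu_K$. The decision maker (DM) knows $K$, knows neither $\ba$ nor $\bmu$, and never observes a type. Let $\bar\Delta=\mu_1-\mu_K$, and let $\delta$ be the smallest distance between two means. The main result of \citet{kz23} is that their policy \texttt{ALG2}$(n)$, given the horizon $n$ and a burn-in length $s_n$, has regret
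\begin{equation}\label{eq:old}
\E R_n\leqslant \frac{CK^3\bar\Delta}{\gamma(s_n)}\left(\frac{\log n}{\delta^2}+\frac{s_n}{K!\prod_{i}\alpha_i}\right).
\end{equation}
Here $\gamma(s_n)$ is the probability that a set of $K$ arms of distinct types is never discarded.

The bound shows that $\ba$ can be removed from the coefficient of $\log n$, but it leaves open how much $\ba$ really costs. The factor $1/(K!\prod_i\alpha_i)$ is at least $e^{K-\mathcal{O}(\log K)}/\min_i\alpha_i$. For $s_n=1$, the guaranteed value of $\gamma$ is smaller than $\exp(-1/\delta^4)$. Letting $s_n\to\infty$ sends $\gamma$ to one, but then the $\ba$-dependent term is unbounded in $n$. The optimal scaling in $(\bmu,\ba)$ is posed in that paper as an open problem, and its anytime policy is shown to have logarithmic regret only for $K=2$.

\textbf{Contributions.} Write $\Delta_i=\mu_1-\mu_i$, $\delta_i=\min_{j\neq i}|\mu_i-\mu_j|$, $\Delta_\ba=\sum_i\alpha_i\Delta_i$ and $\amin=\min_i\alpha_i$. Our results fall under three headings.

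\textbf{(i) A finite-time bound for every $\boldsymbol K$.} For every non-increasing $\rho$ with $\sum_{k\geqslant0}1/\rho(2^{-k})\leqslant1$, we construct an anytime policy satisfying
\begin{equation}\label{eq:new}
\E R_n\leqslant C\left(\sum_{i=2}^K\frac{\Delta_i}{\delta_i^2}\,\log n+\frac{\Delta_\ba\,\rho(\delta)}{\amin\,\delta^2}\right)
\end{equation}
on all instances and at all $n\geqslant2$, with $C$ an absolute constant (Theorem~\ref{thm:main}). One may take $\rho(\delta)$ of order $\log(1/\delta)(\log\log(1/\delta))^2$. Both exponential factors in \eqref{eq:old} disappear, and the additive term has no explicit dependence on $K$.

\textbf{(ii) An exact criterion for the reservoir term.} If $\sum_k1/\rho(2^{-k})=\infty$, then no policy satisfies \eqref{eq:new}, even with an arbitrary function of $\bmu$ as the coefficient of $\log n$ (Theorem~\ref{thm:test}). In particular, $\rho(\delta)\asymp\log(1/\delta)\log\log(1/\delta)$ is out of reach. For $K\geqslant3$ the obstruction is already caused by rare \emph{inferior} types.

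\textbf{(iii) The frontier of achievable costs.} Fix $K-1$ types, and let the remaining type have mean $x$ and a vanishing frequency. The additive cost is then a function of $x$. We describe all such functions that a policy can achieve, up to a factor $\mathcal{O}(\log K)$ (Theorems~\ref{thm:front} and~\ref{thm:attain}).

\textbf{Extant literature on reservoirs with unknown composition.} The two-type problem is due to \citet{kz20}, and \citet{kz21} consider reservoirs that deteriorate as they are used. We know of no published improvement of \eqref{eq:old}. When the number of types is unrestricted, \citet{deheide} obtain regret $\mathcal{O}(\log n\log(1/\Delta_2)/(\alpha_1\Delta_2))$ with $\alpha_1$ known, and show that one cannot adapt to $\alpha_1$. \citet{zhu} and \citet{ji} treat the corresponding gap-free questions. In pure exploration with two types, a rare good arm can be found with about $1/(\alpha_1\delta^2)$ pulls when the parameters are known \citep{malloy,ck}. \citet{jamieson} match this up to logarithmic factors when they are unknown, by trading the number of arms tried against the pulls given to each.

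Our policy borrows several ideas. Growing a set of representatives one arm at a time, with tests of geometrically increasing size that reject duplicates early, is the approach of \citet{thuot} to clustering with bandit feedback. They also sweep over guesses of the gap and estimate it from the representatives. Sharing effort among guesses with summable weights goes back to \citet{levin}, and \citet{luby} prove that a logarithmic overhead is unavoidable for universal restart schedules. Squaring a guessed horizon is standard \citep{ao}. The new algorithmic ingredients are a rule for re-sampling representatives that controls the pulls of each type separately, and a focusing step that removes the dependence on $K$.

\textbf{Outline of the paper.} \S\ref{sec:model} sets up the model. \S\ref{sec:lower} states the lower bounds, and \S\ref{sec:alg} the policies and their guarantees. All proofs are in the appendices.

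\section{Problem formulation}\label{sec:model}

An instance has $K\geqslant2$ types, with means $1\geqslant\mu_1>\dots>\mu_K\geqslant0$ and probabilities $\alpha_i>0$. At each time the DM either pulls an arm it has pulled before, or queries a new arm and pulls it. A new arm comes with a type drawn from $\ba$ and an infinite sequence of rewards, independently of everything else. Given that its type is $i$, these rewards are independent, lie in $[0,1]$ and have mean $\mu_i$. They need not be identically distributed. Policies are non-anticipating and may be randomized.

Let $N_i(n)$ be the number of pulls of type-$i$ arms up to time $n$. The objective is the expectation of the regret $R_n=\sum_i\Delta_iN_i(n)$. The quantities $\bar\Delta,\Delta_i,\delta_i,\Delta_\ba,\amin$ are as in the introduction, and $\delta=\min_i\delta_i$. A \emph{gauge} is a non-increasing function $\rho:(0,1]\to[1,\infty)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. In particular, they do not depend on $K$ or $\rho$.

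\section{Lower bounds for policies with logarithmic regret}\label{sec:lower}

In this section rewards are Bernoulli, and policies may depend on the horizon.

\begin{definition}[Logarithmic and reservoir-robust policies]
A policy is \emph{logarithmic} if $\E R_n=\mathcal{O}(\log n)$ on every Bernoulli instance with $K$ types. It is \emph{reservoir-robust} if there is a finite function $A(\bmu)$ such that, on every such instance,
\[
\Gamma(\bmu,\ba):=\sup_{n\geqslant2}\big(\E R_n-A(\bmu)\log n\big)<\infty .
\]
\end{definition}

Reservoir-robustness is the qualitative content of \eqref{eq:old} with a fixed burn-in. Our question is how small $\Gamma$ can be.

\subsection{Achievable performance w.r.t.\ $\boldsymbol n$: The cost of certification}

The classical change-of-measure argument \citep{lai,gms} shows that the first term of \eqref{eq:new} has the right order. We record it for completeness.

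\begin{proposition}[Order of the leading term]\label{prop:log}
On any Bernoulli instance with means in $[1/4,3/4]$, every logarithmic policy satisfies $\liminf_{n}\E R_n/\log n\geqslant\frac3{16}\sum_{i\geqslant2}\Delta_i/\delta_i^2$.
\end{proposition}

\subsection{Achievable performance w.r.t.\ $\boldsymbol{\delta}$ and $\boldsymbol{\alpha}$: A summability test}

\begin{theorem}[Summability is necessary]\label{thm:test}
Fix $K\geqslant2$, a gauge $\rho$, a constant $D>0$ and a finite function $A$. Suppose that a logarithmic policy satisfies
\begin{equation}\label{eq:hyp}
\E R_n\leqslant A(\bmu)\log n+\frac{D\,\bar\Delta\,\rho(\delta)}{\delta^2\prod_i\alpha_i}\qquad\text{for all }n\geqslant2
\end{equation}
on every Bernoulli instance. Then $\sum_{k\geqslant0}1/\rho(2^{-k})<\infty$. For $K\geqslant3$, it suffices that \eqref{eq:hyp} hold on the instances with $\alpha_1\geqslant1/2$.
\end{theorem}

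\textbf{Discussion.} \textbf{(i)} Since $\Delta_\ba\leqslant\bar\Delta$ and $\prod_i\alpha_i\leqslant\amin$, condition \eqref{eq:hyp} is weaker than \eqref{eq:new}. \textbf{(ii)} When $\alpha_1\geqslant1/2$, an optimal arm is found almost at once. But a DM who has seen only $K-1$ types cannot know that the missing type is inferior. A logarithmic policy must keep looking for it, and pays regret while doing so. \textbf{(iii)} The missing mean may lie at any distance $2^{-k}$ from a known one. The proof shows that a single pull makes appreciable progress on at most $15$ of these scales, so the scales compete for a common budget.

\subsection{Achievable performance instance by instance: One rare type}\label{sec:front}

Fix a \emph{background}, consisting of means $\theta_1>\dots>\theta_{K-1}$ in $[1/4,3/4]$ and a positive probability vector $\bb=(\beta_1,\dots,\beta_{K-1})$. Let $\X=[0,1]\setminus\{\theta_1,\dots,\theta_{K-1}\}$. For $x\in\X$, let $\bmu^x$ consist of the background means and $x$. We write $\ba\to(\bb,0)$ when the probability $\varepsilon$ of the mean $x$ tends to $0$ and that of each $\theta_j$ tends to $\beta_j$.

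\begin{definition}[Cost profile]
A reservoir-robust policy \emph{attains} $F:\X\to[0,\infty)$ if $A$ can be chosen so that $\limsup_{\ba\to(\bb,0)}\varepsilon\,\Gamma(\bmu^x,\ba)\leqslant F(x)$ for every $x\in\X$.
\end{definition}

Let $\Delta_j(x)=\max(x,\theta_1)-\theta_j$, and define the shells $I_{j,k}=\{x\in\X:2^{-k-1}<|x-\theta_j|\leqslant2^{-k}\}$ for $k\geqslant0$. For a function $q\geqslant0$ on $\X$, put
\[
V_j(q)=\sum_{k\geqslant0}4^k\sup_{x\in I_{j,k}}q(x),\qquad\text{with }\sup\emptyset=0 .
\]
Call $q:\X\to(0,1]$ a \emph{search plan} if $\sup q=1$ and every $V_j(q)$ is finite. Its profile is
\[
F_q(x)=\frac1{q(x)}\sum_{j=1}^{K-1}\beta_j\,\Delta_j(x)\,V_j(q).
\]

\begin{theorem}[Every policy is dominated by a search plan]\label{thm:front}
If a reservoir-robust policy attains a positive function $F$, then there is a search plan $q$ with $F(x)\geqslant cF_q(x)$ for all $x\in\X$.
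\end{theorem}

\textbf{Discussion.} Think of $q(x)$ as the probability that a new arm with mean $x$ is recognized as a new type. Then $V_j(q)$ is the number of pulls that this vigilance wastes on an arm with mean $\theta_j$. Keeping one term of each $V_j(q)$ gives the pointwise bound
\[
F(x)\geqslant c\sum_j\frac{\beta_j\Delta_j(x)}{(x-\theta_j)^2}.
\]
The full sums express the competition between different values of $x$. Theorem~\ref{thm:attain} will show that every search plan can be realized.

\section{Policies that adapt to the gaps and the reservoir}\label{sec:alg}

Fix a gauge with $\sum_{k\geqslant0}1/\rho(2^{-k})\leqslant1$. Any gauge for which the series converges can be rescaled to satisfy this. Our policy maintains a \emph{roster} $\mathcal{R}$ of arms, called \emph{members}, that have been certified to have distinct types. It uses a confidence parameter $M\geqslant4$.

\subsection{Screening one arm}

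An arm is pulled in consecutive \emph{batches} $\ell=0,1,2,\dots$, where batch $\ell$ consists of $8\cdot4^\ell$ fresh pulls. The \emph{level} of arm $a$ is the index of its latest batch, and its \emph{estimate} $\hat\mu_a$ is the average reward in that batch. Set $r_\ell=2^{-\ell}\sqrt{\log M}$.

A \emph{test} of a pair $(a,b)$ succeeds if $|\hat\mu_a-\hat\mu_b|>6r_\ell$, where $\ell$, the \emph{level of the test}, is the smaller of the two levels. After one successful test, the pair is permanently marked \emph{separated}.

\begin{algorithm}[H]
\caption{\texttt{TRIAL}$(s)$ \texttt{(Screening at depth $s$)}}\label{alg:trial}
\begin{algorithmic}[1]
\State Query a new arm $a$, the \emph{candidate}, and draw its batches $0,\dots,s-1$.
\For{round $\ell=s,s+1,\dots$}
\State Draw batch $\ell$ of $a$.
\For{each $b\in\mathcal{R}$}
\State Test $(a,b)$.
\While{$(a,b)$ is not separated and $b$ has level less than $\ell$}
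\State Draw the next batch of $b$, and test $(a,b)$ again.\label{line:raise}
\EndWhile
\EndFor
\If{$a$ is separated from every member}
\State Admit $a$ to $\mathcal{R}$, then draw its batch $\ell+1$, and \textbf{return}.
\ElsIf{$|\hat\mu_a-\hat\mu_b|\leqslant2^{-\ell}$ for some $b\in\mathcal{R}$}
\State Discard $a$ and \textbf{return}.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Discussion of Algorithm~\ref{alg:trial}.} As in \texttt{ALG2}$(n)$, accepting uses a threshold that involves the horizon, while discarding uses one that does not. A duplicate is therefore typically discarded after about $4^s$ pulls. Unlike in \texttt{ALG2}$(n)$, members are kept and their estimates are reused. A member is pulled during a trial only when it is both unseparated from the candidate and less precisely known. Such a pull can be charged either to certification or to a candidate of the member's own type. This is how we obtain the average gap $\Delta_\ba$ in \eqref{eq:new}, in place of $\bar\Delta$.

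\subsection{Collecting all the types}

Let $\kappa$ be the least non-negative integer with $4^\kappa\geqslant\log_2K$, and define
\[
w_s=\sum_{t=0}^s\frac{2^{t-s}}{\rho(2^{-t})},\qquad m_{k,s}=\big\lfloor2^kw_s4^{-s}\big\rfloor .
\]

\begin{algorithm}[H]
\caption{\texttt{SEARCH}$(M)$ \texttt{(Sweep and focus)}}\label{alg:search}
\begin{algorithmic}[1]
\State Set $\mathcal{R}=\emptyset$. Finish as soon as a trial returns with $|\mathcal{R}|=K$.
\For{epoch $k=1,2,\dots$}
\State \textbf{Sweep:} for each $s\geqslant0$, run \texttt{TRIAL}$(s)$ a total of $m_{k,s}$ times.
\State Let $\hat\delta$ be the minimum of $1/K$ and all $|\hat\mu_b-\hat\mu_{b'}|$ over distinct $b,b'\in\mathcal{R}$.
\State \textbf{Focus} (skipped if $\hat\delta=0$)\textbf{:} set $\hat s=\lceil\log_2(8/\hat\delta)\rceil$, and repeat the following $4^\kappa m_{k,\hat s}$ times. Bring every member up to level at least $\hat s+\kappa$, then run \texttt{TRIAL}$(\hat s)$.
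\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Discussion of Algorithm~\ref{alg:search}.} The sweep gives depth $s$ a share $w_s$ of the budget. It finds any one type quickly, but waiting for the slowest of $K$ types would cost additional powers of $\log K$. The focus step avoids this. Once the two closest types are on the roster, $\delta$ is known up to a constant factor, and effort can be concentrated at that scale. The remaining coupon-collector factor $\log K$ then adds to $\rho(\delta)$ instead of multiplying it. It is absorbed because $K$ means in $[0,1]$ force $\rho(\delta)\geqslant\log_2K$.

The \emph{error} of a batch is the distance between its average and the arm's mean. Batch $\ell$ is \emph{faulty} if its error exceeds $r_\ell$. Put
\begin{equation}\label{eq:H}
H=\frac{\rho(\delta)}{\amin\delta^2},\qquad\text{or}\qquad H=\sum_{j=1}^K\frac{\rho(\delta_j)}{\alpha_j\delta_j^2}\quad\text{if the focus step is omitted.}
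\end{equation}

\begin{proposition}[Pulls of each type during the search]\label{prop:search}
Run \texttt{SEARCH}$(M)$ with no time limit, halting when it finishes or immediately after its first faulty batch. For every type $i$, the expected number of pulls of type-$i$ arms is at most $C\left(\delta_i^{-2}\log M+\alpha_iH\right)$.
\end{proposition}

\subsection{An anytime policy}

\begin{algorithm}[H]
\caption{\texttt{ROSTER (Search, re-certify and exploit)}}\label{alg:main}
\begin{algorithmic}[1]
\For{phase $p=1,2,\dots$, lasting exactly $M_p=2^{2^p}$ pulls and using $M=M_p$}
\If{$p>1$ and phase $p-1$ was successful}
\State \textbf{Re-certify:} keep the $K$ members, erase their levels and separations, and draw a fresh batch $0$ of each. For each pair, while its test fails, draw the next batch of an arm of lowest level in the pair.
\Else
\State Run \texttt{SEARCH}$(M_p)$ from scratch.
\EndIf
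\State If this routine finishes within the phase, call the phase \emph{successful} and pull the member with the largest estimate until the phase ends. Otherwise, abandon the routine when the phase ends.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound on the regret of \texttt{ROSTER}]\label{thm:main}
For every $K\geqslant2$, every instance, every $n\geqslant2$ and every $i\geqslant2$, Algorithm~\ref{alg:main} satisfies $\E N_i(n)\leqslant C(\delta_i^{-2}\log n+\alpha_iH)$. Consequently,
\[
\E R_n\leqslant C\left(\sum_{i=2}^K\frac{\Delta_i}{\delta_i^2}\log n+\Delta_\ba H\right),
\]
with $H$ as in \eqref{eq:H}. In particular, \eqref{eq:new} holds.
\end{theorem}

\textbf{Remarks.} \textbf{(i)} By Theorems~\ref{thm:test} and~\ref{thm:main}, for every $K$ and every gauge, a bound of the form \eqref{eq:new} is achievable with some constant \emph{if and only if} $\sum_k1/\rho(2^{-k})<\infty$. \textbf{(ii)} For equally spaced means in $[0,1]$ and uniform $\ba$, \eqref{eq:new} gives $\mathcal{O}\big(K^3(\log n+\log K(\log\log K)^2)\big)$. The right side of \eqref{eq:old} is at least of order $K^5(\log n+e^{K-o(K)})$, even if $\gamma=1$. \textbf{(iii)} For $K=2$ we get $\mathcal{O}\big(\delta^{-1}(\log n+\rho(\delta)/\alpha_1)\big)$. \textbf{(iv)} The second choice of $H$ is preferable when the rare types are far from their neighbors.

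\subsection{Attaining the frontier}

\begin{theorem}[Every search plan can be realized]\label{thm:attain}
For every background and every search plan $q$, some reservoir-robust policy attains $C\log K\cdot F_q$.
\end{theorem}

\textbf{Remark.} Together with Theorem~\ref{thm:front}, this identifies the functions $F_q$ as the frontier of achievable profiles, up to $\mathcal{O}(\log K)$. The policy here knows the horizon and is tuned to the background and to $q$, although it remains reservoir-robust on all Bernoulli instances. \texttt{ROSTER} needs no such tuning.

\section{Concluding remarks and open problems}

Not knowing the reservoir costs $\Delta_\ba/(\amin\delta^2)$ times an overhead, and a summability test determines exactly which overheads $\rho(\delta)$ are possible. This cost is compatible with an order-optimal leading term and an unknown horizon, for every $K$.

Several questions remain. Our lower bounds on the additive term concern the limit in which one type becomes rare, and we have not described the instance-wise frontier for several rare types. We do not know whether the factor $\log K$ in Theorem~\ref{thm:attain} is needed. We have made no attempt to optimize absolute constants. Finally, as in \citet{kz23}, the DM must know $K$ exactly.

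\appendix

\section*{Supplementary material: Organization}

\begin{enumerate}
\item Appendix~\ref{app:log} proves Proposition~\ref{prop:log}.
\item Appendix~\ref{app:key} proves the budget inequality behind Theorems~\ref{thm:test} and~\ref{thm:front}. Appendices~\ref{app:test} and~\ref{app:front} deduce them.
\item Appendix~\ref{app:aux} collects auxiliary results for Proposition~\ref{prop:search}, which is proved in Appendix~\ref{app:search}.
\item Appendices~\ref{app:main} and~\ref{app:attain} prove Theorems~\ref{thm:main} and~\ref{thm:attain}.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:log}}\label{app:log}

Let $Q_n$ be the number of arms queried. The first pull of a new arm has expected regret $\Delta_\ba$, so $\E Q_n\leqslant\E R_n/\Delta_\ba=\mathcal{O}(\log n)$.

Fix $i\geqslant2$, a type $j$ with $|\mu_i-\mu_j|=\delta_i$, and $\varepsilon\in(0,1)$. Regard the types as labels. Form a second instance by giving label $i$ the mean $\mu_j$, multiplying all probabilities by $1-\varepsilon$, and adding a new label with mean $1$ and probability $\varepsilon$. This instance has exactly $K$ distinct means.

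Let $\P$ and $\P'$ be the two laws of the history, including the labels. The event that the new label is never drawn has $\P$-probability one. Its $\P'$-probability is $\mathcal{O}(\log n/n)$, since it entails regret at least $n/4$. By the chain rule and data processing,
\[
\E N_i(n)\,\mathrm{kl}(\mu_i,\mu_j)+\E Q_n\log\frac1{1-\varepsilon}=\KL(\P,\P')\geqslant(1-o(1))\log n .
\]
The Bernoulli divergence satisfies $\mathrm{kl}(\mu_i,\mu_j)\leqslant\delta_i^2/(\mu_j(1-\mu_j))\leqslant16\delta_i^2/3$. Divide by $\log n$, let $n\to\infty$ and then $\varepsilon\to0$, and sum over $i$ with weights $\Delta_i$. \hfill$\square$

\section{Auxiliary result used in the lower bounds}\label{app:key}

Fix a background and a policy. Let $\P_0$ be the law of the policy with horizon $n$ when it is run on the background alone, so that a new arm has \emph{label} $j$ and mean $\theta_j$ with probability $\beta_j$. This reservoir has only $K-1$ types, and we assume nothing about the regret on it.

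Let $J_t$ be the label of the arm pulled at time $t$, and put
\[
g_j=\theta_1-\theta_j,\qquad y(x)=(x-\theta_1)^+,\qquad S_t=\sum_{u\leqslant t}g_{J_u},
\]
so that $\Delta_j(x)=g_j+y(x)$. Let $b_n$ be a median of $S_n$ under $\P_0$, and define
\[
\tau=n\wedge\inf\{t:S_t>b_n\},\qquad T_j=\#\{t\leqslant\tau:J_t=j\},\qquad v_n(x)=b_n+y(x)n .
\]
Each of the events $\{S_\tau\geqslant b_n\}$ and $\{\tau=n\}$ has $\P_0$-probability at least $1/2$, and $S_\tau\leqslant b_n+1$. Hence
\begin{equation}\label{eq:median}
\P_0\Big(S_\tau+y(x)\tau\geqslant \tfrac12v_n(x)\Big)\geqslant\frac12,\qquad\sum_jg_j\E_0T_j\leqslant b_n+1,\qquad\sum_j\E_0T_j\leqslant n .
\end{equation}

\begin{lemma}[The scales share one budget]\label{lem:key}
Fix $j$ and a finite set $X\subset\X$ with at most one point in each shell $I_{j,k}$. Suppose that each $x\in X$ satisfies the following two conditions.
\begin{enumerate}
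\item $v_n(x)/\log n\to\infty$.
\item There are finite constants $A_x$ and $F(x)>0$ such that $\E R_n\leqslant A_x\log n+2F(x)/\varepsilon$ on $(\bmu^x,\ba)$, for all $n\geqslant2$ and all $\ba$ close enough to $(\bb,0)$.
\end{enumerate}
Then, for all large $n$,
\[
\beta_j\sum_{x\in X}\frac{v_n(x)}{(x-\theta_j)^2F(x)}\leqslant C\,\E_0T_j .
\]
\end{lemma}

To prove the lemma, fix $x\in X$ and set $d=|x-\theta_j|$, $\varepsilon=100F(x)/v_n(x)$ and $p=\varepsilon/\beta_j$. Take $n$ so large that $p\leqslant\min(1/4,1/|X|)$ for every $x\in X$.

Under $\P_x$, labels are drawn from $\bb$, and each arm with label $j$ is independently \emph{altered} with probability $p$ to have mean $x$. This is an instance with means $\bmu^x$, and its reservoir tends to $(\bb,0)$ as $n\to\infty$. For large $n$,
\begin{equation}\label{eq:small}
\E_xR_n\leqslant A_x\log n+v_n(x)/50\leqslant v_n(x)/40 .
\end{equation}

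Let $\mathcal{G}_t$ be generated by the policy's random seed and the actions, rewards and labels up to time $t$. It does not record alterations. Number the arms $a=1,\dots,n$ in order of query. For an arm with label $j$, let $L_a(t)$ be the likelihood ratio of its rewards up to time $t$, for mean $x$ against mean $\theta_j$. For unqueried arms and other labels, let $L_a(t)=1$.

Each $L_a$ is a $\P_0$-martingale with mean one, and $d\P_x/d\P_0=\prod_a(1-p+pL_a(t))$ on $\mathcal{G}_t$. By optional stopping, the divergence $\KL_x:=\KL(\P_0|_{\mathcal{G}_\tau},\P_x|_{\mathcal{G}_\tau})$ equals
\[
\KL_x=\E_0\sum_a\psi(L_a(\tau)),\qquad\psi(z):=p(z-1)-\log\big(1+p(z-1)\big).
\]
The function $\psi$ is non-negative and convex, with $\psi(1)=\psi'(1)=0$.

\subsection{Lower bounding $\KL_x$}

Let $\mathtt{A}$ be the event that $pL_a(t)\geqslant1/2$ for some $a$ and some $t\leqslant\tau$. On $\mathtt{A}$, the non-negative submartingale $\sum_a\psi(L_a(t\wedge\tau))$ reaches $1/4-\log(5/4)>1/40$. Doob's inequality gives $\P_0(\mathtt{A})\leqslant40\,\KL_x$.

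Let $\mathtt{H}=\mathtt{A}^c\cap\{S_\tau+y(x)\tau\geqslant v_n(x)/2\}\in\mathcal{G}_\tau$. Under $\P_x$, given $\mathcal{G}_{t-1}$ and $J_t$, the arm $a$ pulled at time $t$ is altered with probability
\[
\pi_t=\ind\{J_t=j\}\,\frac{pL_a(t-1)}{1-p+pL_a(t-1)} .
\]
On $\mathtt{H}$ we have $\pi_t\leqslant1/2$ for all $t\leqslant\tau$. An unaltered arm has gap $g_{J_t}+y(x)$, so
\[
\E_xR_n\geqslant\E_x\sum_{t\leqslant n}(1-\pi_t)\big(g_{J_t}+y(x)\big)\geqslant\frac{v_n(x)}4\,\P_x(\mathtt{H}).
\]
By \eqref{eq:small}, $\P_x(\mathtt{H})\leqslant1/10$. Now \eqref{eq:median} and Pinsker's inequality give
\[
\frac12-40\,\KL_x\leqslant\P_0(\mathtt{H})\leqslant\frac1{10}+\sqrt{\KL_x/2},
\]
which forces $\KL_x\geqslant1/200$.

\subsection{Upper bounding $\KL_x$}

For $h\in\{0,4\}$, let $\phi_h$ be the convex $C^1$ function on $[0,\infty)$ with $\phi_h(1)=\phi_h'(1)=0$ and $\phi_h''=\ind_{[h,8]}$. We claim that
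\begin{equation}\label{eq:psi}
\psi\leqslant2p^2\phi_0+p\,\phi_4 .
\end{equation}
On $[0,8]$ this holds because $\psi''\leqslant p^2/(1-p)^2\leqslant2p^2$. It persists beyond $8$, where $\psi'\leqslant p\leqslant p\phi_4'$ and $\phi_0$ is increasing.

A pull of an arm with label $j$ changes its likelihood ratio from $z$ to $z\zeta$. Under $\P_0$, the factor $\zeta$ has conditional mean one, and $0\leqslant\zeta\leqslant4$ and $|\zeta-1|\leqslant4d$. The expected increment of $\phi_h$ is therefore the expectation of the Taylor remainder $\int|z\zeta-u|\,\phi_h''(u)\,du$, where the integral runs over $u$ between $z$ and $z\zeta$. There are two cases.
\begin{itemize}
\item Suppose $d\leqslant1/8$, so that $\zeta\in[1/2,3/2]$. The remainder vanishes unless $z\leqslant16$, and for $h=4$ it also vanishes unless $z\geqslant2$. It is at most $\frac12(16\cdot4d)^2$.
\item Suppose $d>1/8$. If the range of integration meets $[0,8]$, then $z\zeta\leqslant32$. The remainder is thus at most $256\leqslant2^{14}d^2$.
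\end{itemize}
Let $\chi_t(x)=1$ if $d>1/8$, or if the arm pulled at time $t$ has likelihood ratio in $[2,16]$ just before the pull. Let $\chi_t(x)=0$ otherwise. Summing the increments and using \eqref{eq:psi},
\begin{equation}\label{eq:KL}
\frac1{200}\leqslant\KL_x\leqslant Cd^2\Big(p^2\,\E_0T_j+p\,\E_0\sum_{t\leqslant\tau:\,J_t=j}\chi_t(x)\Big).
\end{equation}

\subsection{Each pull counts for at most fifteen scales}

We show that $\sum_{x\in X}\chi_t(x)\leqslant15$ whenever $J_t=j$. At most three points of $X$ have $d>1/8$.

Suppose the arm pulled at time $t$ has been pulled $m$ times before. If $m=0$, its likelihood ratio is $1$ for every $x$, and we are done. Otherwise, let $f(u)$ be its log-likelihood ratio at the mean $\theta_j+u$, and let $G=f'(0)$. For $|u|\leqslant1/8$ we have $\theta_j+u\in[1/8,7/8]$, so $m\leqslant-f''(u)\leqslant64m$. Therefore
\[
uG-32mu^2\leqslant f(u)\leqslant uG-mu^2/2 .
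\]
Suppose $f(u)\in[\log2,4\log2]$. The upper bound gives $uG>0$ and $\log2/|G|\leqslant|u|\leqslant2|G|/m$. If also $|u|\leqslant|G|/(64m)$, the lower bound gives $f(u)\geqslant|uG|/2$, and so $|u|\leqslant8\log2/|G|$. Hence
\[
|u|\in\Big[\frac{\log2}{|G|},\frac{8\log2}{|G|}\Big]\cup\Big[\frac{|G|}{64m},\frac{2|G|}m\Big].
\]
These intervals meet at most $4$ and $8$ of the ranges $(2^{-k-1},2^{-k}]$, respectively. This proves the claim.

\subsection{Putting everything together}

Divide \eqref{eq:KL} by $pd^2$, note that $1/p=\beta_jv_n(x)/(100F(x))$, and sum over $x\in X$. The values of $p$ sum to at most one, and the indicators $\chi_t(x)$ sum to at most $15$. This proves Lemma~\ref{lem:key}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

\textbf{The case $\boldsymbol{K=2}$.} Take $\theta_1=1/2$ and $x_k=1/2+2^{-k}$ for $k\geqslant1$. Then $b_n=0$ and $v_n(x_k)=2^{-k}n$. By \eqref{eq:hyp}, Lemma~\ref{lem:key} applies to any finite set of the $x_k$, with $F(x_k)=D2^k\rho(2^{-k})$. Since $\E_0T_1\leqslant n$, it gives $\sum_{k\geqslant1}1/\rho(2^{-k})\leqslant CD$.

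\textbf{The case $\boldsymbol{K\geqslant3}$.} Take any background with $\beta_1=2/3$. We first show that $b_n/\log n\to\infty$.

Fix $h>0$, and choose $\varepsilon$ with $(1-\varepsilon)^h=e^{-1/2}$. Consider the instance that gives probability $(1-\varepsilon)\beta_j$ to $\theta_j$ and probability $\varepsilon$ to the mean $1$. Let $Q_n$ be the number of arms queried. In this instance, the probability that $Q_n\leqslant h\log n$ and no arm of mean $1$ is queried equals
\[
\E_0\big[(1-\varepsilon)^{Q_n}\ind\{Q_n\leqslant h\log n\}\big]\geqslant n^{-1/2}\,\P_0(Q_n\leqslant h\log n).
\]
On that event the regret is at least $n/4$. The policy is logarithmic, so $\P_0(Q_n\leqslant h\log n)\to0$. By the law of large numbers for the labels of the first $\lfloor h\log n\rfloor$ arms,
\[
\P_0\Big(S_n\geqslant\tfrac h2\log n\sum_j\beta_jg_j\Big)\to1 .
\]
Since $h$ is arbitrary and $\sum_j\beta_jg_j>0$, we conclude that $b_n/\log n\to\infty$.

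Now let $x_k=\theta_2-2^{-k}$ for $k\geqslant k_0$, where $k_0$ is so large that $x_k\in\X$ and $\bmu^{x_k}$ has $\delta=2^{-k}$. Then $v_n(x_k)=b_n$, and reservoirs near $(\bb,0)$ have $\alpha_1\geqslant1/2$. By \eqref{eq:hyp}, Lemma~\ref{lem:key} applies with $j=2$ and $F(x_k)=D4^k\rho(2^{-k})/\prod_l\beta_l$. By \eqref{eq:median}, $\E_0T_2\leqslant(b_n+1)/g_2$. Dividing by $b_n$ and letting $n\to\infty$, we get
\[
\sum_{k=k_0}^{k_1}\frac1{\rho(2^{-k})}\leqslant\frac{CD}{g_2\beta_2\prod_l\beta_l}\qquad\text{for every }k_1 .
\]
The series therefore converges. \hfill$\square$

\section{Proof of Theorem~\ref{thm:front}}\label{app:front}

The second condition of Lemma~\ref{lem:key} holds at every $x\in\X$, and $4^k\leqslant(x-\theta_j)^{-2}$ on $I_{j,k}$. It suffices to find a positive $q$ with all $V_j(q)$ finite and $F_q\leqslant CF$. Indeed, such a $q$ is bounded by $V_1(q)$, and dividing it by its supremum leaves $F_q$ unchanged.

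\textbf{The case $\boldsymbol{K=2}$.} Here $v_n(x)=y(x)n$. Applying Lemma~\ref{lem:key} to finite subsets of $(\theta_1,1]$ gives $V_1(y/F)\leqslant C$. Let $q(x)=y(x)/F(x)+|x-\theta_1|^3$. Then $V_1(q)\leqslant C+2$, and $F_q=yV_1(q)/q\leqslant(C+2)F$.

\textbf{The case $\boldsymbol{K\geqslant3}$.} Since $v_n(1)\geqslant n/4$, Lemma~\ref{lem:key} applies with $j=2$ and $X=\{1\}$, and gives $\liminf_n\E_0T_2/n>0$. By \eqref{eq:median}, $\liminf_nb_n/n>0$. The first condition of the lemma therefore holds at every $x\in\X$.

Pass to a subsequence along which $b_n/n\to\eta>0$ and $\E_0T_j/n\to t_j$ for all $j$. By \eqref{eq:median}, $\sum_jg_jt_j\leqslant\eta$ and $\sum_jt_j\leqslant1$. Let $q(x)=(\eta+y(x))/F(x)$. In Lemma~\ref{lem:key}, divide by $n$, pass to the limit, and take the supremum over $X$. This gives $\beta_jV_j(q)\leqslant Ct_j$ for each $j$. Hence, for every $x\in\X$,
\[
q(x)F_q(x)=\sum_j\big(g_j+y(x)\big)\beta_jV_j(q)\leqslant C\big(\eta+y(x)\big)=Cq(x)F(x).
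\]
This completes the proof. \hfill$\square$

\section{Auxiliary results used in the analysis of \texttt{SEARCH}}\label{app:aux}

From here on, the \emph{past} includes the types of the arms already queried. Conditionally on the past, a batch $\ell$ that has not yet been drawn satisfies the inequality of \citet{hoeffding}:
\begin{equation}\label{eq:hoef}
\P\big(\text{error}\geqslant z2^{-\ell}\big)\leqslant2e^{-16z^2}.
\end{equation}
The right side is below $1/16$ at $z=1/2$. A batch is faulty with probability at most $2M^{-16}$.

\begin{lemma}[Weights]\label{lem:w}
We have $\sum_sw_s\leqslant2$, $w_s\leqslant4/(s+1)$ and $4^\kappa\leqslant4\log_2K\leqslant4\rho(\delta)$. If $2^{-s}\leqslant d\leqslant1$, then $w_s\geqslant2^{-s}/(2d\rho(d))$.
\end{lemma}

\textbf{Proof.} The first bound follows by exchanging the order of summation. Monotonicity and summability give $\rho(2^{-t})\geqslant t+1$. Since $s+1\leqslant(g+1)(s-g+1)$ for $0\leqslant g\leqslant s$,
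\[
w_s\leqslant\sum_{g=0}^s\frac{2^{-g}}{s-g+1}\leqslant\frac1{s+1}\sum_{g\geqslant0}(g+1)2^{-g}=\frac4{s+1}.
\]
Given $d$, choose $t$ with $2^{-t-1}<d\leqslant2^{-t}$. If $2^{-s}\leqslant d$, then $t\leqslant s$, and the $t$-th term of $w_s$ gives the last bound. For $d=\delta$ we have $K-1\leqslant1/\delta<2^{t+1}$, so $\log_2K\leqslant t+1\leqslant\rho(\delta)$. \hfill$\square$

Let $\lambda_i$ be the least $\ell$ with $8r_\ell<\delta_i$. Then $4^{\lambda_i}\leqslant256\,\delta_i^{-2}\log M$.

\begin{lemma}[Behavior before the first fault]\label{lem:det}
As long as no faulty batch has been drawn, the following hold.
\begin{enumerate}
\item[(a)] If a test of level $\ell$ succeeds, the two means differ by some $d>4r_\ell$, and from then on both estimates have error at most $d/4$. If it fails, the means differ by at most $8r_\ell$. In particular, members have distinct types, and a test of level at least $\lambda_i$ between type $i$ and another type succeeds.
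\item[(b)] A member that causes a discard in round $\ell$ has level at least $\ell$.
\item[(c)] For each $i$ and $\ell$, at most four arms with mean within $16r_\ell$ of $\mu_i$ begin batch $\ell$ as members.
\item[(d)] Consider a round $\ell>s$ of a trial of depth $s$ with a type-$i$ candidate. Any batch drawn in line~\ref{line:raise} of Algorithm~\ref{alg:trial} is batch $\ell$ of a member with mean within $16r_\ell$ of $\mu_i$. If that member is not of type $i$, then $\ell\leqslant\lambda_i$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} (a) At a test of level $\ell$ both errors are at most $r_\ell$, and levels only increase.

(b) By (a), a member separated from the candidate has an estimate more than $2r_\ell\geqslant2^{-\ell}$ away from the candidate's. So the member causing the discard is unseparated, and the while loop has brought it to level at least $\ell$.

(c) Two such arms were separated during the trial of the later one, when its level was at most $\ell-1$. Their means thus differ by more than $4r_{\ell-1}=8r_\ell$. At most four such means fit in an interval of length $32r_\ell$.

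(d) The member was unseparated at the end of round $\ell-1$, so its level was at least $\ell-1$. It is therefore pulled from level exactly $\ell-1$, after a failed test of that level. Now apply (a). \hfill$\square$

The next lemma bounds the cost of a discarded candidate. It holds whether or not the candidate is a duplicate, and however inaccurate the members' estimates are.

\begin{lemma}[Discarding is cheap]\label{lem:disc}
Fix a finite non-empty set $Z\subset\mathbb{R}$ and an integer $s\geqslant0$. Let $Y_s,Y_{s+1},\dots$ be the averages of the undrawn batches $s,s+1,\dots$ of an arm, and let $\sigma=\inf\{\ell\geqslant s:\mathrm{dist}(Y_\ell,Z)\leqslant2^{-\ell}\}$. Then $\E[4^\sigma\ind\{\sigma<\infty\}]\leqslant8\cdot4^s$.
\end{lemma}

\textbf{Proof.} Let $d$ be the distance from the arm's mean to $Z$. Let $t$ be the least $\ell\geqslant s$ with $2^{-\ell}<2d$, with $t=\infty$ if $d=0$.

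Continuing past a level $\ell<t$ requires an error above $2^{-\ell-1}$. Hence $\P(\sigma\geqslant\ell)\leqslant16^{s-\ell}$ for $s\leqslant\ell\leqslant t$. Stopping at $\ell=t+g$ with $g\geqslant2$ requires an error of at least $d-2^{-\ell}\geqslant2^{g-2}2^{-\ell}$, which has probability at most $2e^{-4^g}$. By independence of the batches, the expectation is at most
\[
\sum_{s\leqslant\ell<t}4^\ell16^{s-\ell}+4^t16^{s-t}\Big(1+4+\sum_{g\geqslant2}2\cdot4^ge^{-4^g}\Big)\leqslant8\cdot4^s ,
\]
where the second term is absent if $t=\infty$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:search}}\label{app:search}

All events below refer to the halted run, so Lemma~\ref{lem:det} applies throughout. We attach in advance an independent arm to each potential trial, indexed by its epoch, its step (sweep or focus), its depth and its position. Let $B$ be the sum of $2^k$ over the epochs $k$ that are begun.

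\subsection{Upper bounding $\E B^2$}

Let $s_i=\lceil\log_2(4/\delta_i)\rceil$ and $h_i=\rho(\delta_i)/(\alpha_i\delta_i^2)$. Call a trial of depth $s\geqslant s_i$ \emph{good for $i$} if its arm has type $i$ and all its batches $\ell\geqslant s$, drawn or not, have error at most $\delta_i/4$. By \eqref{eq:hoef}, potential trials of such depths are good for $i$ independently, each with probability at least $\alpha_i/2$.

Let $\mathtt{W}_i(s)$ be the event that an arm of some type $j\neq i$ draws, as a member, a non-faulty batch $\ell\geqslant s$ with error at least $|\mu_i-\mu_j|/2$. This requires $|\mu_i-\mu_j|\leqslant2r_\ell$, a condition that is determined before the batch is drawn. By Lemma~\ref{lem:det}(c), at most four batches per level satisfy it. Since $|\mu_i-\mu_j|/2\geqslant2\cdot2^{-s_i}$, \eqref{eq:hoef} gives
\begin{equation}\label{eq:W}
\P\big(\mathtt{W}_i(s_i+g)\big)\leqslant\sum_{u\geqslant g}8e^{-64\cdot4^u}\leqslant e^{-4^{g+1}}\qquad(g\geqslant0).
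\end{equation}

Suppose that a trial of depth $s$ is good for $i$ and is completed, and that type $i$ is still missing afterwards. Then the candidate was discarded in some round $\ell\geqslant s$, because of a member $b$ of some type $j\neq i$. We have $|\hat\mu_b-\mu_i|\leqslant2^{-\ell}+\delta_i/4\leqslant\delta_i/2$, so $\hat\mu_b$ has error at least $|\mu_i-\mu_j|/2$. The latest batch of $b$ was drawn as a member, because admission is followed by a fresh batch. By Lemma~\ref{lem:det}(b), $\mathtt{W}_i(s)$ occurs. If the trial belongs to a focus step, then $b$ has level at least $s+\kappa$, so $\mathtt{W}_i(s+\kappa)$ occurs.

\textbf{Finding one type.} Let $\mathtt{U}_{i,k}$ be the event that the sweep of epoch $k$ is completed with type $i$ missing. Suppose $z:=2^k/h_i\geqslant1$. Since $2^{-s_i}>\delta_i/8$, Lemma~\ref{lem:w} gives $\alpha_im_{k,s_i+g}\geqslant2^{-10}8^{-g}z-1$. So for every $g\geqslant0$,
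\[
\P(\mathtt{U}_{i,k})\leqslant e^{-4^{g+1}}+\exp\big(\tfrac12-2^{-11}8^{-g}z\big).
\]
For $g=\lfloor\log_{32}z\rfloor$, both $4^{g+1}$ and $8^{-g}z$ are at least $z^{2/5}$. Thus
\begin{equation}\label{eq:U}
\P(\mathtt{U}_{i,k})\leqslant C(h_i/2^k)^6 ,
\end{equation}
and this is trivially true when $z<1$ as well.

\textbf{Finding all types.} We claim that
\begin{equation}\label{eq:tail}
\P(\text{epoch }k+1\text{ is begun})\leqslant C(H/2^k)^3 .
\end{equation}
Now put $z=2^k/H$. We may assume that $z$ exceeds a large absolute constant. If the focus step is omitted, then $H=\sum_ih_i$, and \eqref{eq:tail} follows by summing \eqref{eq:U}.

Suppose the focus step is present, so that $h_i\leqslant H$ for all $i$. By Lemma~\ref{lem:det}(a) and $\delta\leqslant2/K$, we always have $\hat\delta\geqslant\delta/2$, and hence
\begin{equation}\label{eq:shat}
2^{-\hat s}>\delta/32 .
\end{equation}
Let $i_1,i_2$ be two types whose means differ by $\delta$. If both are on the roster after the sweep, then $\hat\delta\leqslant3\delta/2$. This gives $2^{-\hat s}\leqslant\delta/4$, and so $\hat s\geqslant s_i$ for all $i$. Let $\mathtt{W}=\bigcup_i\mathtt{W}_i(s_i+\kappa)$. By \eqref{eq:W}, $\P(\mathtt{W})\leqslant1/K$. If epoch $k+1$ is begun, one of the following three events occurs.
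\begin{itemize}
\item $\mathtt{U}_{i_1,k}\cup\mathtt{U}_{i_2,k}$. Its probability is at most $Cz^{-6}$.
\item $\mathtt{W}\cap\bigcup_i\mathtt{U}_{i,k}$. Its probability is at most $\min(1/K,CKz^{-6})\leqslant Cz^{-3}$.
\item We have $\delta/32<2^{-\hat s}\leqslant\delta/4$, and for some $i$ no focus trial of epoch $k$ is good for $i$. The depth $\hat s$ is independent of the arms attached to these trials, and Lemma~\ref{lem:w} gives $\alpha_im_{k,\hat s}\geqslant2^{-16}z-1$. Since $4^\kappa\geqslant\log_2K$ and $z$ is large, the probability is at most $K\exp\big(-\frac124^\kappa(2^{-16}z-1)\big)\leqslant e^{-cz}$.
\end{itemize}
This proves \eqref{eq:tail}. If $k$ is the last epoch begun, then $B<2^{k+1}$. As $H\geqslant1$, it follows that
\begin{equation}\label{eq:B}
\E B^2\leqslant CH^2 .
\end{equation}

Fix a type $i$ for the rest of the proof. Let $G_i$ be the sum of $4^s$ over the trials begun with a type-$i$ candidate, where $s$ is the depth of the trial. Over all trials of epoch $k$, the sum of $4^s$ is at most $2^k(2+4^\kappa w_{\hat s})\leqslant18\cdot2^k$, by Lemma~\ref{lem:w} and $\hat s\geqslant\log_2K$. A candidate's type is independent of the past, so
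\begin{equation}\label{eq:G}
\E G_i\leqslant18\,\alpha_i\E B\leqslant C\alpha_iH .
\end{equation}

\subsection{Upper bounding the pulls of the member of type $i$}

Let $\Lambda_i$ be the final level of the type-$i$ member, with $\Lambda_i=0$ if there is none. That arm is pulled at most $11\cdot4^{\Lambda_i}$ times.

Suppose a type-$i$ trial of depth $s$ begins a round $f>s$. At the end of round $f-1$, some member of level at least $f-1$ was unseparated from the candidate. Either that member has type $i$, or $f\leqslant\lambda_i$ by Lemma~\ref{lem:det}(a). So every round $f$ of the trial satisfies
\begin{equation}\label{eq:f}
f\leqslant\max(s,\lambda_i,\Lambda_i+1),
\end{equation}
and $f\leqslant\max(s,\lambda_i)$ if there is no type-$i$ member yet.

Let $\mathtt{D}_\ell$ be the event that a type-$i$ candidate begins round $\ell$ while there is a type-$i$ member of level less than $\ell$. These two arms are never separated, so the member is then raised to level $\ell$ unless the run halts. In particular, this situation arises at most once for each $\ell$.

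The type-$i$ member can draw a batch $\ell$ in four ways:
\begin{itemize}
\item on admission in a trial of depth $s$, in which case $\ell\leqslant\max(s,\lambda_i)+1$;
\item before a focus trial, in which case $4^\ell\leqslant C4^\kappa/\delta^2\leqslant C\alpha_iH$, by \eqref{eq:shat} and Lemma~\ref{lem:w};
\item after a failed test against a candidate of another type, in which case $\ell\leqslant\lambda_i$;
\item against a type-$i$ candidate in some round $\ell'\geqslant\ell$, in which case $\mathtt{D}_{\ell'}$ occurs.
\end{itemize}
Therefore
\begin{equation}\label{eq:Lam}
4^{\Lambda_i}\leqslant4G_i+4^{\lambda_i+1}+C\alpha_iH+\sum_\ell4^\ell\,\ind\{\mathtt{D}_\ell\}.
\end{equation}

Suppose that $\mathtt{D}_\ell$ occurs in a trial of depth $s$. If $s<\ell$, the member has level exactly $\ell-1$ at the start of round $\ell$, and rounds before $\ell-1$ cannot have raised it that high. So one of the following holds.
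\begin{enumerate}
\item $s=\ell$.
\item $s<\ell$, and the member reached level $\ell-1$ in round $\ell-1$ of this trial. Then $\mathtt{D}_{\ell-1}$ occurred, and the two batches of index $\ell-1$ drawn afterwards had averages more than $2^{-(\ell-1)}$ apart. By \eqref{eq:hoef}, this has probability at most $\P(\mathtt{D}_{\ell-1})/8$.
\item $s<\ell$, and the member had level $\ell-1$ when the trial began. Call this event $\mathtt{E}_\ell$.
\end{enumerate}
Multiply the resulting bound on $\P(\mathtt{D}_\ell)$ by $4^\ell$ and sum over $\ell\leqslant\ell_0$. The first case contributes at most $\E G_i$, and the second at most half of the left side. Rearranging and letting $\ell_0\to\infty$,
\begin{equation}\label{eq:D}
\sum_\ell4^\ell\,\P(\mathtt{D}_\ell)\leqslant2\E G_i+2\sum_\ell4^\ell\,\P(\mathtt{E}_\ell).
\end{equation}

It remains to bound $\P(\mathtt{E}_\ell)$. If the type-$i$ member draws batch $\ell-1$ as a member, with error $e$, put $\xi_\ell=\max(1,2^\ell e)$. Otherwise put $\xi_\ell=1$. By \eqref{eq:hoef}, $\E\xi_\ell^8\leqslant C$.

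Consider a trial of depth $s<\ell$ that begins with this member at level $\ell-1$. Then $\xi_\ell$ is already determined, and the member's estimate stays fixed during rounds $s,\dots,\ell-1$. In a round $u$ with $e\leqslant2^{-u-1}$, a type-$i$ candidate survives with conditional probability at most $1/16$. At most $\log_2(2\xi_\ell)$ of the rounds $u\leqslant\ell-1$ have $e>2^{-u-1}$. Given the past, the trial therefore produces $\mathtt{E}_\ell$ with probability at most $\alpha_i16^{s-\ell}(2\xi_\ell)^4$.

There are at most $Bw_s4^{-s}$ sweep trials of depth $s$, and at most $4^\kappa Bw_s4^{-s}$ focus trials of depth $s$. A focus trial can produce $\mathtt{E}_\ell$ only if $\ell-1\geqslant s+\kappa$. By Cauchy--Schwarz and \eqref{eq:B}, $\E[\xi_\ell^4B]\leqslant CH$. Hence
\[
\sum_\ell4^\ell\,\P(\mathtt{E}_\ell)\leqslant C\alpha_iH\sum_sw_s\sum_{\ell>s}4^{s-\ell}\big(1+4^\kappa\ind\{\ell>s+\kappa\}\big)\leqslant C\alpha_iH .
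\]
Together with \eqref{eq:G}, \eqref{eq:Lam} and \eqref{eq:D}, this gives
\begin{equation}\label{eq:member}
\E4^{\Lambda_i}\leqslant C\big(\delta_i^{-2}\log M+\alpha_iH\big).
\end{equation}

\subsection{Upper bounding the pulls of the candidates of type $i$}

A trial with last round $f$ pulls its candidate at most $11\cdot4^f$ times before any admission. (Take $f=s$ if the run halts before the first round.) At most two type-$i$ trials do not end in a discard: one that ends in admission, and one that is cut off by the halt. By \eqref{eq:f}, they account for at most $C(G_i+4^{\lambda_i}+4^{\Lambda_i})$ pulls.

Call a round of a type-$i$ trial \emph{active} if it is the first round of the trial, or if line~\ref{line:raise} of Algorithm~\ref{alg:trial} is executed in it. By Lemma~\ref{lem:det}(c,d), for each $\ell$ there are at most four active rounds of index $\ell$ that are not first rounds, and there are none if $\ell>\max(\lambda_i,\Lambda_i)$. So the sum of $4^\ell$ over all active rounds is at most $G_i+C(4^{\lambda_i}+4^{\Lambda_i})$.

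Consider an active round $\ell$ after which the trial continues. Let $Z$ be the set of the members' estimates at the end of that round. Let $\sigma$ be the first index $u>\ell$ at which the candidate's batch $u$ has an average within $2^{-u}$ of this frozen set $Z$. Given the past, Lemma~\ref{lem:disc} yields $\E[4^\sigma\ind\{\sigma<\infty\}]\leqslant32\cdot4^\ell$.

Suppose a trial ends in a discard in round $f$, and let $\ell$ be its last active round. No member's estimate changes after that round, so either $f=\ell$ or $f$ equals the corresponding $\sigma$. Summing over all active rounds,
\[
\E\sum_{\text{discarded type-}i\text{ trials}}4^f\leqslant33\,\E\sum_{\text{active rounds }\ell}4^\ell\leqslant C\,\E\big[G_i+4^{\lambda_i}+4^{\Lambda_i}\big].
\]

\subsection{Putting everything together}

The expected number of type-$i$ pulls is at most $C\,\E[G_i+4^{\lambda_i}+4^{\Lambda_i}]$. The proposition follows from \eqref{eq:G}, \eqref{eq:member} and $4^{\lambda_i}\leqslant256\,\delta_i^{-2}\log M$. \hfill$\square$

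\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $i\geqslant2$. Let $\mathtt{F}_p$ be the event that a faulty batch is completed in phase $p$, with $\mathtt{F}_0=\emptyset$. At most $M_p$ batches are begun in the phase, so $\P(\mathtt{F}_p)\leqslant2M_p^{-15}$. Call phase $p$ \emph{clean} if neither $\mathtt{F}_{p-1}$ nor $\mathtt{F}_p$ occurs. Since $M_p=M_{p-1}^2$, the expected total length of the phases that are not clean is at most $C$.

\textbf{Pulls in a clean phase.} If the routine finishes, all pairs of members are separated. By Lemma~\ref{lem:det}(a), the members have $K$ distinct types and their estimates are correctly ordered. No inferior arm is pulled in the rest of the phase.

If the routine is a re-certification, the members have distinct types, because phase $p-1$ was successful and had no fault. The member of any type $j$ is then advanced only from levels below $\lambda_j$. It is pulled at most $C\delta_j^{-2}\log M_p$ times.

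If the routine is a search, its pulls are among those of the halted run in Proposition~\ref{prop:search}. That run uses new arms and is independent of the earlier phases.

\textbf{Early phases.} Let $p_0$ be the first $p$ with $M_p^2>H$. A search in phase $p$ queries a type-$i$ arm within the phase with probability at most $\alpha_iM_p$. It therefore makes at most $\alpha_iM_p^2$ type-$i$ pulls in expectation. Summed over $p<p_0$, this is at most $2\alpha_iH$.

\textbf{Later phases.} For both choices of $H$ we have $\sum_j\delta_j^{-2}\leqslant H$. Summing the bounds above over all types, a clean re-certification lasts at most $CH\log M_p$ pulls, and a halted search has at most this expected length. By Markov's inequality,
\[
\P(\text{phase }p\text{ is not successful})\leqslant\P(\mathtt{F}_{p-1}\cup\mathtt{F}_p)+\frac{CH\log M_p}{M_p}.
\]
For $p\geqslant p_0+2$ we have $H\leqslant\sqrt{M_p}$, so these probabilities sum to at most $C$. After the first phase, a search is run only following an unsuccessful phase. The expected number of searches in phases $p\geqslant p_0$ is therefore at most $C$. The terms $C\alpha_iH$ from Proposition~\ref{prop:search} thus contribute at most $C\alpha_iH$ in total.

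Finally, the sum of $\log M_p$ over the phases begun by time $n\geqslant2$ is at most $4\log n$. Adding all contributions gives $\E N_i(n)\leqslant C(\delta_i^{-2}\log n+\alpha_iH)$. Multiply by $\Delta_i$ and sum over $i$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:attain}}\label{app:attain}

We use batches as before, with $M=n^2$. The policy has two stages.

\textbf{Stage 1.} Repeat the following trial until an arm is accepted. Draw $U$ uniformly from $(0,1)$, and set
\[
X_U=\{x\in\X:q(x)>U\},\qquad d_j=\mathrm{dist}(\theta_j,X_U),\qquad\ell_j=\kappa+\lceil\log_2(2/d_j)\rceil .
\]
Query a new arm and draw its batches $\ell=0,1,\dots$, with averages $Y_\ell$. After batch $\ell$, \emph{accept} the arm if $\min_j|Y_\ell-\theta_j|>r_\ell$. Otherwise, \emph{reject} it if some $j$ satisfies both $\ell\geqslant\ell_j$ and $|Y_\ell-\theta_j|\leqslant2^{-\ell}$.

The set $X_U$ is non-empty because $\sup q=1$. It meets $I_{j,k}$ with probability $\sup_{I_{j,k}}q$, and
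\[
d_j^{-2}\leqslant\sum_k4^{k+1}\ind\{X_U\cap I_{j,k}\neq\emptyset\}.
\]
Hence $\E d_j^{-2}\leqslant4V_j(q)$. In particular, $d_j>0$ almost surely.

\textbf{Stage 2.} Run \texttt{ROSTER}, with any admissible gauge, on a simulated reservoir. Each of its queries is answered with probability $1/2$ by a true query, and otherwise by a copy of the accepted arm. Pulls of a copy are carried out on the accepted arm. Given the type of that arm, the simulated reservoir is a Bernoulli instance with the same means. Each type $i$ has probability at least $\alpha_i/2$ in it, and the accepted type has probability at least $1/2$.

\textbf{Analysis of one trial.} An arm with mean $\theta_j$ survives each level $\ell\geqslant\ell_j$ with probability at most $1/16$. Its expected number of pulls is at most $C\,\E4^{\ell_j}\leqslant CV_j(q)\log K$.

Now consider an arm with mean $x\in\X$, and let $d(x)=\min_j|x-\theta_j|$. At each level with $r_\ell\leqslant d(x)/2$, it escapes acceptance with probability at most $1/16$. Its trial therefore ends almost surely, after at most $Cd(x)^{-2}\log n$ pulls in expectation.

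Suppose in addition that $x\in X_U$. A rejection on account of $j$ at level $\ell=\ell_j+g$ requires an error of at least $d_j/2\geqslant2^{\kappa+g}2^{-\ell}$. By \eqref{eq:hoef}, the probability of rejection is at most
\[
K\sum_{g\geqslant0}2e^{-16\cdot4^{\kappa+g}}\leqslant\frac12 .
\]
Thus an arm with mean $x\in\X$ is accepted with probability at least $q(x)/2$.

\textbf{Reservoir-robustness.} Every instance with $K$ types has at least one mean in $\X$. If a type has mean $x\in\X$ and probability $\varepsilon$, the expected number of trials is at most $2/(\varepsilon q(x))$. By Wald's identity, Stage~1 pulls that type at most $C\log n/(q(x)d(x)^2)$ times in expectation, and this bound is free of $\ba$. Likewise, Stage~1 pulls a type with mean $\theta_j$ and probability $\alpha'_j$ at most
\begin{equation}\label{eq:wald}
\frac{C\alpha'_jV_j(q)\log K}{\varepsilon\,q(x)}
\end{equation}
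times in expectation, and this bound is free of $n$. Theorem~\ref{thm:main} covers Stage~2. The policy is therefore reservoir-robust.

\textbf{The profile.} Take the means $\bmu^x$ and let $\ba\to(\bb,0)$. A background arm is accepted only after a faulty batch, which occurs within the horizon with probability at most $2nM^{-16}$. This event contributes at most $1$ to the expected regret.

Outside this event, any arm accepted within the horizon has mean $x$. All simulated probabilities in Stage~2 are then bounded away from zero, so the additive term in Theorem~\ref{thm:main} stays bounded. The only unbounded contribution to $\Gamma$ comes from \eqref{eq:wald}. Weighting it by the gaps $\Delta_j(x)$ gives
\[
\limsup_{\ba\to(\bb,0)}\varepsilon\,\Gamma(\bmu^x,\ba)\leqslant\frac{C\log K}{q(x)}\sum_j\beta_j\Delta_j(x)V_j(q)=C\log K\cdot F_q(x).
\]
This completes the proof. \hfill$\square$

\end{document}
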